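\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\I}{\mathbf 1}
\newcommand{\e}{\mathrm e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Wasserstein contraction by counting visits to a ball]{$L^2$-Wasserstein contraction of modified Euler schemes with high diffusivity: a proof by counting visits to a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Bao and Hao on the weak $L^2$-Wasserstein contraction of tamed and projected Euler schemes, for SDEs with large noise whose drift may grow super-linearly and is dissipative only outside a ball. The proof needs no Lyapunov function and no modified distance. Two synchronously coupled chains approach each other in one step if the first starts outside the ball. If it starts inside, they approach each other in mean square over a fixed block of steps, because a Gaussian random walk spends little time in a ball. The argument also gives a range of step sizes that does not depend on the noise intensity or the dimension, and it allows any rate below the dissipativity constant.
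\end{abstract}

\maketitle

\section{Background and main result}

\subsection{Background}
When the drift of an SDE is dissipative only at long distances, contraction in the $L^1$-Wasserstein distance can be obtained by reflection coupling; see \cite{Eberle} for diffusions, \cite{EM} for the Euler scheme and \cite{BMW} for modified Euler schemes. The $L^2$-Wasserstein distance calls for other tools. Monmarch\'e \cite{M23} treated diffusions with high diffusivity by using the synchronous coupling and multiplying $|x-y|^2$ by a suitable weight. Liu, Majka and Monmarch\'e \cite{LMM} carried this method over to the Euler scheme with a Lipschitz drift. Bao and Hao \cite{BH} extended it to super-linear drifts, for which the scheme is tamed \cite{HJK,BDMS} or projected \cite{BIK}. More recently, Monmarch\'e \cite{M26} gave a criterion in terms of the leading eigenvalue of a Feynman--Kac operator, and Lu \cite{Lu} removed the restriction on the diffusivity for gradient drifts by means of uniform log-Sobolev inequalities. These last two results concern continuous time.

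To our knowledge, the weighted distance has so far been the only route to the theorem of \cite{BH}. There the cost is $|x-y|^2(\sigma^2+V(x)+V(y))$, where $V$ is a radial function built from three pieces. Most of the work goes into a one-step Lyapunov inequality for $V$ \cite[Lemma 2.8]{BH}. It is checked separately in three regions, using a concavity property of $V$, a fourth-moment tail estimate, and a lower bound on the position of the scheme after one step from a distant point. Our aim is to replace this construction by a direct count of the visits to one ball.

\subsection{Weak $L^2$-Wasserstein contraction}
Consider the SDE $\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t$ on $\R^d$, where $\sigma\in\R$ and $(W_t)_{t\ge0}$ is a standard Brownian motion. We keep the labels of \cite{BH} for the assumptions on $b$. The first is a growth condition (with $|x|^0:=1$).
\begin{itemize}
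\item[$({\bf A}_0)$] For some $L_0>0$, $\ell_0\ge0$ and all $x,y\in\R^d$,
\[
|b(x)-b(y)|\le L_0\big(1+|x|^{\ell_0}+|y|^{\ell_0}\big)|x-y|.
\]
\end{itemize}
Fix $\gamma\in(0,1/2)$. For a step size $\delta>0$, both schemes have the form
\begin{equation}\label{chain}
X_{n+1}=T(X_n)+\sigma\big(W_{(n+1)\delta}-W_{n\delta}\big),\quad n\ge0.
\end{equation}
The tamed Euler--Maruyama (TEM) scheme corresponds to
\begin{equation}\label{TEM}
T(x)=x+\frac{\delta\, b(x)}{1+\delta^\gamma|x|^{\ell_0}},
\end{equation}
and the projected Euler--Maruyama (PEM) scheme to
\begin{equation}\label{PEM}
T(x)=\pi^{(\delta)}(x)+\delta\, b\big(\pi^{(\delta)}(x)\big).
\end{equation}
Here $\pi^{(\delta)}$ is the nearest-point projection onto the ball $D_\delta:=\{x:1+|x|^{\ell_0}\le\delta^{-\gamma}\}$. If $\ell_0=0$ and $\delta$ is small, then $D_\delta=\R^d$ and \eqref{PEM} is the usual Euler scheme.

For the TEM scheme, two further conditions are imposed.
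\begin{itemize}
\item[$({\bf A}_2)$] For some $L_1>0$ and all $x,y\in\R^d$,
\[
\big|b(x)|y|^{\ell_0}-b(y)|x|^{\ell_0}\big|\le L_1\big(1+|x|^{\ell_0}+|y|^{\ell_0}+|x|^{\ell_0}|y|^{\ell_0}\big)|x-y|.
\]
\item[$({\bf A}_3)$] For some $L_2,L_3,L_4>0$ and $R^*\ge0$, whenever $|x|\vee|y|>R^*$,
\begin{align*}
\langle x-y,b(x)-b(y)\rangle&\le-L_2\big(1+|x|^{\ell_0}+|y|^{\ell_0}\big)|x-y|^2,\\
\big\langle x-y,b(x)|y|^{\ell_0}-b(y)|x|^{\ell_0}\big\rangle&\le\big(L_3(1+|x|^{\ell_0}+|y|^{\ell_0})-L_4|x|^{\ell_0}|y|^{\ell_0}\big)|x-y|^2.
\end{align*}
\end{itemize}
For the PEM scheme, one condition suffices.
\begin{itemize}
\item[$({\bf A}_4)$] For some $R_*,L_5>0$, whenever $|x|\vee|y|>R_*$,
\[
\langle x-y,b(x)-b(y)\rangle\le-L_5|x-y|^2.
\]
\end{itemize}

Let $\mu P^{(\delta)}_{n\delta}$ be the law of $X_n$ when $X_0$ has law $\mu$ and is independent of $W$. For $p\ge1$, let $\mathscr P_p(\R^d)$ be the set of probability measures with a finite $p$-th moment, and let $\W_p(\mu,\nu)$ be the infimum of $(\E|\xi-\zeta|^p)^{1/p}$ over all couplings $(\xi,\zeta)$ of $\mu$ and $\nu$.

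The first assertion below is \cite[Theorem 1.1]{BH}. The second is a by-product of our proof.

\begin{theorem}\label{main}
Consider either $(i)$ the TEM scheme under $({\bf A}_0)$, $({\bf A}_2)$ and $({\bf A}_3)$, or $(ii)$ the PEM scheme under $({\bf A}_0)$ and $({\bf A}_4)$. There are constants $C_0,\sigma_0,\lambda,\delta_1^\star>0$ such that
\begin{equation}\label{contraction}
\W_2\big(\mu P^{(\delta)}_{n\delta},\nu P^{(\delta)}_{n\delta}\big)\le C_0\e^{-\lambda n\delta}\,\W_2(\mu,\nu)
\end{equation}
whenever $\delta\in(0,\delta_1^\star]$, $|\sigma|\ge\sigma_0$, $n\ge0$ and $\mu,\nu\in\mathscr P_2(\R^d)$.

Moreover, put $K=(L_2/2)\wedge L_4$ in case $(i)$ and $K=L_5$ in case $(ii)$. Then any $\lambda\in(0,K)$ and any $C_0>1$ may be prescribed, and $\delta_1^\star$ and $d\sigma_0^2$ can be chosen to depend only on $\lambda$, $C_0$, $\gamma$, $|b(0)|$ and the constants in the assumptions.
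\end{theorem}

We comment on the constants and on the origin of the ideas.

\begin{remark}
Explicit values of $\delta_1^\star$ and $\sigma_0$ are given in \eqref{constants}. The proof in \cite{BH} gives a rate at most $K/8$, and it requires $\delta\le(4(2+d)(1+R^2)\sigma^2)^{-1}$, where $R=R^*$ or $R_*$. Its range of step sizes therefore shrinks as $|\sigma|$ grows, whereas here one $\delta_1^\star$ serves all $|\sigma|\ge\sigma_0$. In both proofs $\sigma_0$ is of order $d^{-1/2}$. Our expression for $\sigma_0$ involves higher powers of the ratio of the local Lipschitz constant to $K$, and we do not claim the particular numerical threshold in \cite[Remark 1.2 and Theorem 2.4]{BH}.
\end{remark}

\begin{remark}
Bounding a synchronous coupling by an exponential functional of the path, as in \eqref{path} below, is standard; see e.g.\ \cite{CFG,M26}. The principle that large noise makes the non-dissipative region rarely visited underlies the proof by Flandoli, Gess and Scheutzow \cite{FGS} that the top Lyapunov exponent is negative for eventually monotone drifts. Passing from a first moment on short intervals to an exponential moment at all times is the idea of Khasminskii's lemma \cite{Kh}. The algebra in Lemma \ref{schemes} is condensed from \cite[Section 2]{BH}. What we add is the random walk comparison in Lemma \ref{visits}, and the observation that it yields the theorem by induction. No result of these papers is used in the proof.
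\end{remark}

The rest of the paper consists of Section \ref{sec2}, where we state a criterion for chains of the form \eqref{chain}, check its hypotheses for the two schemes, prove it, and deduce Theorem \ref{main}.

\section{A criterion for weak Wasserstein contraction and proof of Theorem \ref{main}}\label{sec2}

Fix $\delta>0$, $\sigma\ne0$ and a map $T:\R^d\to\R^d$. We use two conditions on $T$, in which $A,B>0$, $R\ge0$ and $\kappa\in\R$ are constants and $N\ge1$ is an integer.
\begin{itemize}
\item[$({\bf C}_1)$] $|T(x)-T(y)|\le\exp\big((A\I_{\{|x|\le R\}}-\kappa)\delta\big)|x-y|$ for all $x,y\in\R^d$.
\smallskip
\item[$({\bf C}_2)$] $|T(x)-x|\le B\delta$ whenever $|x|\le M:=4(1+R)N^2$.
\end{itemize}
The exponent $2$ plays no special role, so we state the criterion for every $p\in[1,\infty)$. Its proof follows two lemmas.

\begin{theorem}\label{criterion}
Assume $({\bf C}_1)$ and $({\bf C}_2)$, let $p\in[1,\infty)$, and suppose that
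\begin{equation}\label{tau}
\tau:=N\delta+\frac{4(1+R)^2N^3}{d\sigma^2}\le\frac1{pA}\wedge\frac1B.
\end{equation}
Then, for all $n\ge0$ and $\mu,\nu\in\mathscr P_p(\R^d)$, the chain \eqref{chain} satisfies
\[
\W_p\big(\mu P^{(\delta)}_{n\delta},\nu P^{(\delta)}_{n\delta}\big)\le\e^{A\tau}\e^{-(\kappa-6A/N)n\delta}\,\W_p(\mu,\nu).
\]
\end{theorem}

The first lemma checks the two conditions for the TEM and PEM schemes. Put $(R,L)=(R^*,L_0+L_1)$ in case $(i)$ and $(R,L)=(R_*,2L_0)$ in case $(ii)$. With $K$ as in Theorem \ref{main} and $M$ as in $({\bf C}_2)$, set
\begin{equation}\label{ABk}
A=K+L(1+R^{\ell_0})^2,\quad B=|b(0)|+L_0(2+M^{\ell_0})M,\quad \kappa=K-\tfrac12L^2\delta^{1-2\gamma}.
\end{equation}

\begin{lemma}\label{schemes}
Under the assumptions of Theorem \ref{main}, let $N\ge1$ and $0<\delta\le(1+M^{\ell_0})^{-1/\gamma}$. Then $({\bf C}_1)$ and $({\bf C}_2)$ hold with the constants \eqref{ABk}.
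\end{lemma}

\begin{proof}
Write $T=\pi+\delta\,g\circ\pi$, where $\pi$ is the projection onto a closed convex set $D$. In case $(i)$, $D=\R^d$ and $g(u)=b(u)/(1+\delta^\gamma|u|^{\ell_0})$. In case $(ii)$, $D=D_\delta$ and $g=b$. In both cases $D$ contains the ball of radius $M$. On that ball $|T(x)-x|\le\delta|b(x)|\le B\delta$ by $({\bf A}_0)$, which is $({\bf C}_2)$.

For $u,w\in D$, put $\alpha=|u|^{\ell_0}$, $\beta=|w|^{\ell_0}$ and $\eta=\delta^\gamma\le1$. We claim that
\begin{align}
|g(u)-g(w)|&\le L\min\big\{\eta^{-1},(1+\alpha)(1+\beta)\big\}|u-w|,\label{lip}\\
\langle u-w,g(u)-g(w)\rangle&\le-K|u-w|^2\quad\text{if }|u|\vee|w|>R.\label{diss}
\end{align}
In case $(ii)$ this follows from $({\bf A}_0)$ and $({\bf A}_4)$, since $1+\alpha$ and $1+\beta$ are at most $\eta^{-1}$. In case $(i)$, write
\[
g(u)-g(w)=\frac{b(u)-b(w)+\eta\big(\beta b(u)-\alpha b(w)\big)}{(1+\eta\alpha)(1+\eta\beta)},
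\qquad Q:=\frac{1+\alpha+\beta+\eta\alpha\beta}{(1+\eta\alpha)(1+\eta\beta)}.
\]
By $({\bf A}_0)$ and $({\bf A}_2)$, the left side of \eqref{lip} is at most $LQ|u-w|$. Expanding the denominator shows that $1\le Q\le\min\{\eta^{-1},(1+\alpha)(1+\beta)\}$, so \eqref{lip} holds. If $|u|\vee|w|>R$, then $({\bf A}_3)$ bounds the left side of \eqref{diss} by
\[
-\frac{(L_2-\eta L_3)(1+\alpha+\beta)+L_4\eta\alpha\beta}{(1+\eta\alpha)(1+\eta\beta)}\,|u-w|^2.
\]
This is at most $-KQ|u-w|^2$, which gives \eqref{diss}, provided that $\eta L_3\le L_2/2$. In case $(i)$ we make this a standing restriction on the step size, to be read as part of the hypothesis of the lemma:
\begin{equation}\label{delta0}
\delta\le\delta_0:=\big(L_2/(2L_3)\big)^{1/\gamma}.
\end{equation}
In case $(ii)$ no such restriction is needed, and we put $\delta_0:=1$.

Now let $x,y\in\R^d$, $u=\pi(x)$ and $w=\pi(y)$. Using \eqref{lip} when $|u|\vee|w|\le R$ and \eqref{diss} otherwise, we get $\langle u-w,g(u)-g(w)\rangle\le(A\I_{\{|u|\le R\}}-K)|u-w|^2$. Hence
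\begin{align*}
|T(x)-T(y)|^2&\le\big(1+2(A\I_{\{|u|\le R\}}-K)\delta+L^2\delta^{2-2\gamma}\big)|u-w|^2\\
&\le\exp\big(2(A\I_{\{|u|\le R\}}-\kappa)\delta\big)|u-w|^2.
\end{align*}
A projection onto a closed convex set is $1$-Lipschitz, so $|u-w|\le|x-y|$. Since $M>R$, we have $|u|\le R$ if and only if $|x|\le R$. This proves $({\bf C}_1)$.
\end{proof}

From now on, $(X_n^x)_{n\ge0}$ is the chain \eqref{chain} started at $x$, with the same Brownian motion for all $x$, and
\[
\Lambda_n^x:=\sum_{k=0}^{n-1}\I_{\{|X_k^x|\le R\}},\qquad
j:=\bigg\lceil\frac{4(1+R)^2N^2}{d\sigma^2\delta}\bigg\rceil,\qquad m:=Nj.
\]
Thus $\Lambda_n^x$ counts the visits to the ball, and $m\delta\le\tau$. In $j$ steps the noise spreads far beyond the ball, while in $m$ steps the drift has little effect. This leads to the second lemma.

\begin{lemma}\label{visits}
Assume $({\bf C}_2)$ and $B\tau\le1$. Then $\E\Lambda_m^x\le3m/N$ whenever $|x|\le R$.
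\end{lemma}

\begin{proof}
The indices $k<j$ contribute at most $j=m/N$, so it suffices to show that
\begin{equation}\label{rare}
\P(|X_k^x|\le R)\le2/N,\quad j\le k<m.
\end{equation}
Put $r=1+R$, $v=d\sigma^2\delta$ and $S_k=\sigma W_{k\delta}$, so that $\E|S_k|^2=kv$ and $jv\ge4r^2N^2$. A Gaussian integral and Bernoulli's inequality give, for $z\in\R^d$,
\[
\E\exp\Big(-\frac{|z+S_k|^2}{2r^2}\Big)=\Big(1+\frac{kv}{dr^2}\Big)^{-d/2}\exp\Big(-\frac{|z|^2}{2(r^2+kv/d)}\Big)\le\Big(1+\frac{kv}{r^2}\Big)^{-1/2}.
\]
Since $\e^{1/2}\le2$, Markov's inequality yields
\begin{equation}\label{ball}
\P(|z+S_k|\le r)\le1/N,\quad z\in\R^d,\ k\ge j.
\end{equation}

If $j=1$, then \eqref{rare} follows from \eqref{ball}: given $X_{k-1}^x$, the variable $X_k^x$ has the law of $z+S_1$ with $z=T(X_{k-1}^x)$.

If $j\ge2$, then $jv\le2(j-1)v\le8r^2N^2$. By Doob's maximal inequality for $|S_k|^2$, the event $G=\{\max_{k\le m}|S_k|\le3rN^2\}$ satisfies $\P(G^c)\le mv/(9r^2N^4)\le1/N$. On $G$,
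\begin{equation}\label{walk}
|X_k^x-x-S_k|\le kB\delta\le1,\quad0\le k\le m.
\end{equation}
Indeed, the second inequality holds because $m\delta\le\tau$, and the first is clear for $k=0$. If \eqref{walk} holds for some $k<m$, then $|X_k^x|\le R+3rN^2+1\le M$. The next step adds $T(X_k^x)-X_k^x$ to $X_k^x-x-S_k$, and this has norm at most $B\delta$ by $({\bf C}_2)$. Thus \eqref{walk} follows by induction. Together with \eqref{ball}, it gives
\[
\P(|X_k^x|\le R)\le\P(G^c)+\P(|x+S_k|\le r)\le2/N,\quad j\le k<m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{criterion}]
Put $c=\kappa-6A/N\le\kappa$. The noise cancels in $X_n^x-X_n^y$, so iterating $({\bf C}_1)$ gives
\begin{equation}\label{path}
|X_n^x-X_n^y|\le\e^{A\delta\Lambda_n^x-\kappa n\delta}|x-y|.
\end{equation}
Let $k(x)=1$ if $|x|>R$ and $k(x)=m$ if $|x|\le R$. We claim that
\begin{equation}\label{block}
\E|X_k^x-X_k^y|^p\le\e^{-pck\delta}|x-y|^p\quad\text{for }k=k(x)\text{ and all }x,y\in\R^d.
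\end{equation}
If $|x|>R$, this follows from $({\bf C}_1)$. If $|x|\le R$, note that $pA\delta\Lambda_m^x\le pA\tau\le1$ and that $\e^t\le1+2t$ on $[0,1]$. Lemma \ref{visits} then gives
\[
\E\,\e^{pA\delta\Lambda_m^x}\le1+6pAm\delta/N\le\e^{6pAm\delta/N},
\]
and \eqref{block} follows from \eqref{path}.

We now show by induction on $n$ that
\begin{equation}\label{all}
\E|X_n^x-X_n^y|^p\le\e^{pA\tau}\e^{-pcn\delta}|x-y|^p\quad\text{for all }x,y\in\R^d.
\end{equation}
For $n\le m$ this follows from \eqref{path}, as $\delta\Lambda_n^x\le\tau$. For $n>m$, apply the Markov property of the pair at the deterministic time $k=k(x)$. The induction hypothesis for $n-k$, followed by \eqref{block}, gives
\[
\E|X_n^x-X_n^y|^p\le\e^{pA\tau}\e^{-pc(n-k)\delta}\,\E|X_k^x-X_k^y|^p\le\e^{pA\tau}\e^{-pcn\delta}|x-y|^p.
\]
Integrating \eqref{all} against an optimal coupling of $\mu$ and $\nu$ completes the proof.
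\end{proof}

It remains to choose the constants.

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\lambda\in(0,K)$ and $C_0>1$. Take $A$ from \eqref{ABk} and let $N=\lceil12A/(K-\lambda)\rceil$. This determines $M$ and $B$. With $\delta_0$ as in \eqref{delta0} in case $(i)$ and $\delta_0=1$ in case $(ii)$, set
\begin{equation}\label{constants}
\begin{gathered}
\tau_0=\frac1{2A}\wedge\frac1B\wedge\frac{\log C_0}{A},\qquad
\sigma_0^2=\frac{8(1+R)^2N^3}{d\,\tau_0},\\
\delta_1^\star=\delta_0\wedge(1+M^{\ell_0})^{-\frac1\gamma}\wedge\Big(\frac{K-\lambda}{L^2}\Big)^{\frac1{1-2\gamma}}\wedge\frac{\tau_0}{2N}.
\end{gathered}
\end{equation}
Let $\delta\le\delta_1^\star$ and $|\sigma|\ge\sigma_0$. Lemma \ref{schemes} gives $({\bf C}_1)$ and $({\bf C}_2)$. We have $\tau\le\tau_0$, so \eqref{tau} holds with $p=2$, and $\e^{A\tau}\le C_0$. Finally, $\frac12L^2\delta^{1-2\gamma}$ and $6A/N$ are both at most $(K-\lambda)/2$, so $\kappa-6A/N\ge\lambda$. Theorem \ref{criterion} now yields \eqref{contraction}.
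\end{proof}

We close with an extension, which is not needed for Theorem \ref{main}.

\begin{remark}
The same proof covers the general modified Euler scheme of \cite[Section 2]{BH}. There $T=\pi+\delta f$, where $\pi$ and $f$ depend on $\delta$, and the hypotheses imply the following for small $\delta$, with constants $R,C_R,K_R,K_R^*>0$ and $\theta\in[0,1/2)$.
\begin{itemize}
\item The map $\pi$ is $1$-Lipschitz, and $f$ is $C_R$-Lipschitz on the ball of radius $R$.
\item If $|x|\vee|y|>R$, then $|f(x)-f(y)|\le K_R\delta^{-\theta}|x-y|$ and
\[
\langle\pi(x)-\pi(y),f(x)-f(y)\rangle\le-K_R^*|\pi(x)-\pi(y)|^2.
\]
\item For each $r>0$ there are $\delta_r^*,\psi_1(r)>0$ such that $|\pi(x)|=|x|$ and $|f(x)|\le\psi_1(r)$ whenever $|x|\le r$ and $\delta\le\delta_r^*$.
\end{itemize}
For $2K_R^*\delta\le1$, expanding the square gives $({\bf C}_1)$ with $A=C_R+K_R^*$ and $\kappa=K_R^*-\frac12K_R^2\delta^{1-2\theta}$. For $\delta\le\delta_M^*$, we get a radial form of $({\bf C}_2)$ with $B=\psi_1(M)$, namely $\big||T(x)|-|x|\big|\le B\delta$ for $|x|\le M$.

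The radial form is enough, since $({\bf C}_2)$ was used only in the case $j\ge2$ of Lemma \ref{visits}. Put $\xi_k=S_{k+1}-S_k$, $Y_0=x$ and $Y_{k+1}=O_kX_{k+1}^x$. Here $O_k$ is the reflection that sends the direction of $T(X_k^x)$ to that of $Y_k$, or the identity if the directions agree or one of the vectors vanishes. Each $O_k$ is determined by the noise up to time $k\delta$, so $(O_k\xi_k)_{k\ge0}$ has the same law as $(\xi_k)_{k\ge0}$. Moreover,
\[
|Y_k|=|X_k^x|\quad\text{and}\quad|Y_{k+1}-Y_k-O_k\xi_k|=\big||T(X_k^x)|-|X_k^x|\big|.
\]
That case therefore goes through with $Y_k$ and $\sum_{i<k}O_i\xi_i$ in place of $X_k^x$ and $S_k$. Choosing $N$ and $\tau_0$ as above, we obtain \eqref{contraction} for any $\lambda\in(0,K_R^*)$ and $C_0>1$, once $\delta$ and $1/(d\sigma^2)$ are below fixed thresholds.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BH} Bao, J. and Hao, J.: $L^2$-Wasserstein contraction of modified Euler schemes for SDEs with high diffusivity and applications, arXiv:2411.01731.

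\bibitem{BMW} Bao, J., Majka, M. B. and Wang, J.: Geometric ergodicity of modified Euler schemes for SDEs with super-linearity, arXiv:2412.19377.

\bibitem{BIK} Beyn, W.-J., Isaak, E. and Kruse, R.: Stochastic C-stability and B-consistency of explicit and implicit Euler-type schemes, \emph{J. Sci. Comput.}, {\bf 67} (2016), 955--987.

\bibitem{BDMS} Brosse, N., Durmus, A., Moulines, \'E. and Sabanis, S.: The tamed unadjusted Langevin algorithm, \emph{Stochastic Process. Appl.}, {\bf 129} (2019), 3638--3663.

\bibitem{CFG} Cattiaux, P., Fathi, M. and Guillin, A.: Self-improvement of the Bakry--Emery criterion for Poincar\'e inequalities and Wasserstein contraction using variable curvature bounds, arXiv:2002.09221.

\bibitem{Eberle} Eberle, A.: Reflection couplings and contraction rates for diffusions, \emph{Probab. Theory Related Fields}, {\bf 166} (2016), 851--886.

\bibitem{EM} Eberle, A. and Majka, M. B.: Quantitative contraction rates for Markov chains on general state spaces, \emph{Electron. J. Probab.}, {\bf 24} (2019), no. 26, 1--36.

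\bibitem{FGS} Flandoli, F., Gess, B. and Scheutzow, M.: Synchronization by noise, \emph{Probab. Theory Related Fields}, {\bf 168} (2017), 511--556.

\bibitem{HJK} Hutzenthaler, M., Jentzen, A. and Kloeden, P. E.: Strong convergence of an explicit numerical method for SDEs with nonglobally Lipschitz continuous coefficients, \emph{Ann. Appl. Probab.}, {\bf 22} (2012), 1611--1641.

\bibitem{Kh} Khasminskii, R. Z.: On positive solutions of the equation $\mathfrak Au+Vu=0$, \emph{Theory Probab. Appl.}, {\bf 4} (1959), 309--318.

\bibitem{LMM} Liu, L., Majka, M. B. and Monmarch\'e, P.: $L^2$-Wasserstein contraction for Euler schemes of elliptic diffusions and interacting particle systems, arXiv:2310.15897.

\bibitem{Lu} Lu, Y.: Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity, arXiv:2612.47142.

\bibitem{M23} Monmarch\'e, P.: Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions with high diffusivity, \emph{Ann. H. Lebesgue}, {\bf 6} (2023), 941--973.

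\bibitem{M26} Monmarch\'e, P.: Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity, arXiv:2603.00773.

\end{thebibliography}

\end{document}
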